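\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\br}{\mathrm{br}}
\DeclareMathOperator{\nag}{NG}
\DeclareMathOperator{\ts}{Ts}
\DeclareMathOperator{\val}{val}

\title{Learning in Zero-Sum Markov Games: A Short Proof of the\\
Nash Gap Bound for Tsallis-Smoothed Best Responses}
\author{Claude}
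\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouhamma and Kamgarpour bound the Nash gap of a payoff-based decentralized
algorithm for discounted zero-sum Markov games, assuming only that some joint
strategy induces an ergodic chain. We give a short elementary proof of their
bound, in a sharper form with explicit constants. Earlier analyses solve a
system of coupled Lyapunov inequalities. We first bound the error of the
$q$-functions by a scalar recursion that ignores how good the strategies are.
The drift of the strategies then follows from the definition of a maximum, with
no Taylor expansion. One constant in the original stepsize condition, a lower
bound on stationary probabilities, needs a correction: we show that the theorem
is false with the formula printed for it. The correction adds no assumption on
the game, and the exponent in the sample complexity drops from $24d_r+32$ to
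$8d_r+12$, where $d_r$ is the reachability parameter of the ergodic strategy.
\end{abstract}

\section{Introduction}

A discounted zero-sum Markov game with known rewards and transitions can be
solved by value iteration \citep{shapley}. In payoff-based decentralized
learning, each player sees only the state, her own action and her own reward,
along a single trajectory. For this setting, \citet{chen23} combined value
iteration with softmax-smoothed best responses. \citet{ok} replaced the softmax
by Tsallis smoothing, which keeps every action probability polynomially large.
Their main theorem bounds the Nash gap of the final strategies when a single,
unknown joint strategy induces an ergodic chain. Its proof is long, for two
reasons.

\paragraph{Coupled drift inequalities.}
The error of the strategies is bounded in terms of the error of the
$q$-functions, and conversely. Both depend on how far the two value estimates are
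from summing to zero, which depends again on the $q$-functions. This circular
system is solved by bootstrapping. The recent treatment of the softmax dynamics
by \citet{chen24} is also organized around coupled inequalities.

\paragraph{Smoothness estimates.}
The drift of the strategies comes from a second-order expansion of a regularized
Nash gap, whose curvature blows up at the boundary of the simplex. The drift of
the $q$-functions uses the Lipschitz continuity of the stationary distribution in
the strategy, and an imported estimate for time-inhomogeneous Markovian noise.

\medskip
These two difficulties lead to the following question.
\begin{center}
\textbf{\textit{Can the Nash gap bound be proved one error at a time,\\
without second-order expansions or perturbation bounds for stationary laws?}}
\end{center}

\paragraph{Contributions.}
We show that it can. Our results are:
\begin{itemize}
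\item A self-contained proof of the Nash gap bound for the same algorithm under
the same assumption on the game (Theorem~\ref{thm:main}). Apart from textbook
facts on finite Markov chains, it quotes only the equations of Shapley and
Bellman.
\item A counterexample to the statement with its printed exploration constant
$c_\eta$ (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} allows every
valid value of this constant, including the printed one whenever it is valid.
\item A sample complexity of $\widetilde\cO(\epsilon^{-(8d_r+12)})$, in place of
$\widetilde\cO(\epsilon^{-(24d_r+32)})$ (Corollary~\ref{cor:sample}).
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:results} states
the algorithm and the results. Section~\ref{sec:outline} states the lemmas.
Appendices~\ref{app:support} and~\ref{app:analysis} contain the complete proof of
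the theorem, Appendix~\ref{app:cor} proves the corollaries, and
Appendix~\ref{app:example} gives the counterexample. All references to statements
of \citet{ok} are to the arXiv preprint.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
The players are $i\in\{1,2\}$, and $-i$ is the other player. We write $\|\cdot\|$
for the largest absolute entry of a vector or an array.

\subsection{Setting}

The game has a finite state space $\cS$, finite action sets $\cA^1,\cA^2$, a
transition kernel $P$, rewards $\cR^1=-\cR^2$ with values in $[-1,1]$, and a
discount factor $\gamma\in(0,1)$. Put
\[
A=\max\{|\cA^1|,|\cA^2|\},\qquad B=\frac1{1-\gamma}.
\]
For a stationary joint strategy $\pi=(\pi^1,\pi^2)$, let $P_\pi$ be the induced
kernel on $\cS$ and $v^i_\pi(s)$ the expected discounted reward of player $i$
from $s$. Her best-response value is
$v^i_{\br}(s)=\max_{\hat\pi^i}v^i_{\hat\pi^i,\pi^{-i}}(s)$.

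\begin{definition}[Nash gap]
$\nag(\pi)=\max_s\sum_i\big(v^i_{\br}(s)-v^i_\pi(s)\big)$.
\end{definition}
Since $v^1_\pi+v^2_\pi=0$, we have $\nag(\pi)=\max_s\sum_i v^i_{\br}(s)\le 2B$.

\begin{definition}[Mixing time]
If $P_\pi$ has a unique stationary distribution $\mu_\pi$, then
$t_{\pi,\epsilon}$ is the least $k$ with
$\max_s\|P_\pi^k(s,\cdot)-\mu_\pi\|_{\mathrm{TV}}\le\epsilon$.
\end{definition}
The distance in this definition is nonincreasing in $k$.

\subsection{Classical facts}

For $v\in\mathbb R^{\cS}$, let $\cT^i(v)(s)$ be the
$|\cA^i|\times|\cA^{-i}|$ matrix with entries
\[
\cR^i(s,a^i,a^{-i})+\gamma\sum_{s'}P(s'\mid s,a^i,a^{-i})\,v(s').
\]
Let $\val(X)=\max_x\min_y\langle x,Xy\rangle$, where $x$ and $y$ range over
probability vectors. Clearly $|\val(X)-\val(X')|\le\|X-X'\|$. By \citet{shapley},
there are vectors $v^1_*=-v^2_*$ with $\|v^i_*\|\le B$ that satisfy the first
equation below. The second is Bellman's optimality equation against a stationary
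opponent \citep[Chapter~6]{puterman}:
\begin{equation}\label{eq:bellman}
v^i_*(s)=\val\big(\cT^i(v^i_*)(s)\big),\qquad
v^i_{\br}(s)=\max_a\big[\cT^i(v^i_{\br})(s)\,\pi^{-i}(s)\big]_a .
\end{equation}

\section{Algorithm and sample complexity}\label{sec:results}

\subsection{Algorithm}

Fix $\eta>0$. For a probability vector $w$ on the actions of a player, let
$\cH(w)=4\sum_a\sqrt{w_a}$, so that $0\le\cH(w)\le4\sqrt A$. Define
\[
\Phi(q)=\max_w\big\{\langle w,q\rangle+\cH(w)/\eta\big\},
\]
and let $\ts(q)$ be the unique maximizer. Algorithm~\ref{alg} is the method of
\citet{ok}. Its stepsizes are $\alpha_k=\alpha/(k+h)$ and $\beta_k=\beta/(k+h)$,
where $\alpha,\beta\in(0,h)$.

\begin{algorithm}[ht]
\caption{Tsallis-smoothed best responses with value iteration (player $i$)}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $v^i_0=0$.
\FOR{$t=0,\dots,T$}
\STATE Set $q^i_{t,0}=0$, and let $\pi^i_{t,0}(s)$ be uniform for every $s$.
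\FOR{$k=0,\dots,K-1$}
\STATE $\pi^i_{t,k+1}(s)=(1-\beta_k)\pi^i_{t,k}(s)+\beta_k\ts(q^i_{t,k}(s))$ for
every $s$.
\STATE Draw $a^i_k\sim\pi^i_{t,k+1}(s_k)$ independently of the opponent, and
observe the reward and $s_{k+1}$.
\STATE $Y^i_k=\cR^i(s_k,a^i_k,a^{-i}_k)+\gamma v^i_t(s_{k+1})$.
\STATE $q^i_{t,k+1}(s_k,a^i_k)=(1-\alpha_k)q^i_{t,k}(s_k,a^i_k)+\alpha_kY^i_k$;
the other entries are unchanged.
\ENDFOR
\STATE $v^i_{t+1}(s)=\langle\pi^i_{t,K}(s),q^i_{t,K}(s)\rangle$ for every $s$.
The next episode starts from $s_K$.
\ENDFOR
\STATE Return $\pi^i_{T,K}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical statement}

\begin{assumption}\label{as}
Some joint strategy $\pi_r$ induces an irreducible chain with finite mixing
times, that is, an irreducible and aperiodic chain.
\end{assumption}

Let $d_r$ be the least $k\ge1$ for which all entries of $P^k_{\pi_r}$ are
positive, and let $\kappa$ be the smallest entry of $P_{\pi_r}^{d_r}$. Let
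$\mu_{r,\min}=\min_s\mu_{\pi_r}(s)$, and let $\rho_r$ be the least $\rho$ such
that $\max_s\|P^k_{\pi_r}(s,\cdot)-\mu_{\pi_r}\|_{\mathrm{TV}}\le2\rho^k$ for all
$k$. As in \citet{ok}, put
\[
\ell_\eta=\Big(\sqrt A+\frac{\eta B}{2}\Big)^{-2},\qquad
L_\eta=\frac{2\log(8|\cS|)}{\ell_\eta^{2d_r}\mu_{r,\min}\log(1/\rho_r)}+2 .
\]

The remaining constants describe exploration. Let $\Pi$ be any set of fully mixed
joint strategies that contains all iterates of the algorithm. Take any
$\underline\mu>0$ and positive integers $\tau_k$ such that
\begin{equation}\label{eq:constants}
\min_s\mu_\pi(s)\ge\underline\mu
\quad\text{and}\quad t_{\pi,\beta_k}\le\tau_k\qquad\text{for all }\pi\in\Pi,
\end{equation}
and set $c_\eta=\underline\mu\,\ell_\eta$ and $k_0=\min\{k:k\ge\tau_k\}$.

Assumption~\ref{as} alone guarantees that such constants exist. Write
$\Pi_\delta$ for the joint strategies whose action probabilities are all at least
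$\delta$. By Lemma~\ref{lem:tsallis} we may take $\Pi=\Pi_{\ell_\eta/4}$. On this
set every entry of $P_\pi^{d_r}$ is at least $\kappa(\ell_\eta/4)^{2d_r}$. This
number is therefore a valid $\underline\mu$, and Doeblin's criterion gives
uniform geometric mixing.

\begin{theorem}[Nash gap bound]\label{thm:main}
Suppose that Assumption~\ref{as} holds and that both players run
Algorithm~\ref{alg} with $\beta\ge1$ and
\begin{equation}\label{eq:ratio}
\frac\beta\alpha\le\frac{c_\eta\ell_\eta^3(1-\gamma)^2}{6272\,\eta^3|\cS|A^4}.
\end{equation}
Then, for all $T,K\ge1$,
\begin{equation}\label{eq:sharp}
\E[\nag(\pi_{T,K})]\le\frac1{(1-\gamma)^2}\bigg(4\gamma^T
+\frac{680\sqrt A\,\tau_K\,\alpha^{3/2}}{\alpha_0\,\beta\sqrt K}
+\frac{160\sqrt A}{\eta}\bigg).
\end{equation}
In particular, with $(c_1,c_2,c_3)=(4,680,160)$,
\begin{equation}\label{eq:printed}
\E[\nag(\pi_{T,K})]\le
\frac{c_1|\cS|AT\eta}{(1-\gamma)^3}\Big(\frac{1+\gamma}2\Big)^{T-1}
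+\frac{c_2|\cS|^2A^2L_\eta\tau_K^2\alpha^{3/2}}
      {\alpha_{k_0}\beta(1-\gamma)^5\sqrt K}
+\frac{c_3\sqrt A}{\eta(1-\gamma)^2}.
\end{equation}
\end{theorem}

\paragraph{Relation to the original statement.}
Condition~\eqref{eq:ratio} and bound~\eqref{eq:printed} are those of
\citet[Theorem~1]{ok}. That theorem also requires $K\ge k_0$. Its standing
stepsize requirements, listed in their Appendix~C, are $\beta>2$ and
$\sum_{j=k-\tau_k}^{k-1}\alpha_j\le1/4$ for $k\ge\tau_k$. Of these three
conditions we retain only $\beta\ge1$.

The original statement fixes $\Pi=\Pi_{\ell_\eta}$ and
$\underline\mu=\mu_{r,\min}\ell_\eta^2$, relying on their Lemmas~1 and~2.
Whenever the conclusions of those two lemmas hold, Theorem~\ref{thm:main} gives
the original statement verbatim. In general they need correcting. For rewards of
both signs, the argument for Lemma~1 supports $\ell_\eta/4$ rather than
$\ell_\eta$. More seriously, the proof of Lemma~2 uses
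$P_\pi^k\ge\delta^2P_{\pi_r}^k$ on $\Pi_\delta$, where the available factor is
$\delta^{2k}$. No proof can recover the printed value of $c_\eta$ for all games:

\begin{proposition}\label{prop:false}
If $c_\eta$ is replaced by $\mu_{r,\min}\ell_\eta^3$ in \eqref{eq:ratio}, then no
numerical constants $c_1,c_2,c_3$ make \eqref{eq:printed} true for all games
satisfying Assumption~\ref{as}, even under the three additional conditions above.
\end{proposition}

The two consequences drawn by \citet{ok} survive the correction, with a better
exponent.

\begin{corollary}[Sample complexity]\label{cor:sample}
Under Assumption~\ref{as}, let $1\le\eta\le K^{1/(8d_r+12)}$ and
$p=\kappa(\ell_\eta/4)^{2d_r+1}$. Take $\beta=1$, $\alpha=2|\cS|\eta^4B^4/p$ and
$h=2\alpha$. Then $\E[\nag(\pi_{T,K})]=\cO(\gamma^T+1/\eta)$, with a constant
depending only on the game and $\pi_r$. Hence $K=\cO(\epsilon^{-(8d_r+12)})$ and
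$T=\cO(\log(1/\epsilon))$ suffice for an expected Nash gap of at most $\epsilon$.
\end{corollary}

\begin{corollary}[Rationality]\label{cor:rational}
Let player $-i$ use a fixed stationary strategy $\pi^{-i}$, and let
Assumption~\ref{as} hold with $\pi_r^{-i}=\pi^{-i}$. If player $i$ runs
Algorithm~\ref{alg} with the parameters of Corollary~\ref{cor:sample}, then
$\E\|v^i_{\br}-v^i_{\pi^i_{T,K},\pi^{-i}}\|=\cO(\gamma^T+1/\eta)$.
\end{corollary}

\paragraph{Comparison with state-of-the-art.}
The closest proofs are those of \citet{ok} and \citet{chen23,chen24}. Our outer
loop is a shortened form of theirs. Like them and \citet{sayin}, we monitor the
sum of the two value estimates. A bound of \citet{chen24} for matrix games with
explicit exploration already contains a bias proportional to $\beta/\alpha$, and
we accept a bias of the same kind.

Our potential for the strategies is the Tsallis version of the one that
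\citet{faizal} use for matrix games, itself a smoothing of the function of
\citet{harris}. They bound its Hessian. We use instead the be-the-leader step of
online learning \citep{kalai}, in keeping with the familiar reading of smoothed
fictitious play as follow-the-regularized-leader. Condition~\eqref{eq:visit}
below is a perturbed form of the exploration assumption of \citet{qu}, and
conditioning on a delayed iterate is standard \citep{bhandari,srikant}. What we
add is the way these ideas are assembled: the tracking error is chosen so that it
serves both the be-the-leader step and the noise analysis, and
\eqref{eq:visit} is verified by a direct comparison of paths.

Faster rates are known for other algorithms when hitting times are bounded under
\emph{every} joint strategy \citep{cai,zhang}. Those results do not cover
Assumption~\ref{as}.

\section{Proof outline}\label{sec:outline}

We drop the index $t$ inside an episode. Let $\cF_k$ be the whole history up to
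the observation of $s_k$ in that episode. Both $q_k$ and $\pi_{k+1}$ are
$\cF_k$-measurable. For the analysis we also define $\pi_{K+1}$ by the usual
update.

\subsection{Key properties of Tsallis entropy}

\begin{lemma}[Lipschitzness and policy lower bound]\label{lem:tsallis}
We have $\|\ts(q)-\ts(q')\|_1\le\eta\|q-q'\|$ for all $q,q'$. All iterates
satisfy $\|q^i_{t,k}\|\le B$, $\|v^i_t\|\le B$ and
$\pi^i_{t,k}(a\mid s)\ge\ell_\eta/4$.
\end{lemma}

The Markov chain enters the proof through one property. For an integer $m\ge1$
and $p\in(0,1/2]$, it asks that in every episode
\begin{equation}\label{eq:visit}
\bP\big(s_{k+m}=s,\ a^i_{k+m}=a\mid\cF_k\big)\ge p-2m^2\beta_k
\qquad\text{for all }i,s,a\text{ and }0\le k<K-m .
\end{equation}

\begin{lemma}[Visit lower bound]\label{lem:visit}
If $\beta_K\le\underline\mu/2$, then \eqref{eq:visit} holds with $m=\tau_K$ and
$p=c_\eta/8$.
\end{lemma}

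The theorem and its corollaries follow from the next bound by substituting values
for $m$ and $p$.

\begin{proposition}\label{prop:core}
Suppose that \eqref{eq:visit} holds, that $\eta,\beta\ge1$, and that
$\beta/\alpha\le p/(2|\cS|\eta^4B^4)$. Then
\[
\E[\nag(\pi_{T,K})]\le B^2\bigg(4\gamma^T
+680\,\eta B^2m\sqrt{\frac{|\cS|Ah}{pK}}+\frac{160\sqrt A}\eta\bigg).
\]
\end{proposition}

\subsection{Drift inequalities}

In episode $t$, player $i$ faces the matrices $X^i(s)=\cT^i(v^i_t)(s)$, whose
entries are at most $1+\gamma B=B$ in absolute value. Her exact payoff vector is
$\bar q^i_k(s)=X^i(s)\pi^{-i}_k(s)$, and
$\|\bar q^i_{k+1}-\bar q^i_k\|\le2B\beta_k$. Put $z_t=\|v^1_t+v^2_t\|$. The
rewards of the two players cancel, so all probability vectors $x^1,x^2$ satisfy
\begin{equation}\label{eq:cancel}
\Big|\sum_i\langle x^i,X^i(s)x^{-i}\rangle\Big|\le\gamma z_t .
\end{equation}

\paragraph{Value function drifts.}
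The outer loop is an inexact value iteration. Its errors are
\[
D_t=\max_i\|v^i_t-v^i_*\|,\qquad
\Gamma_t=\max_s\sum_i\max_a\bar q^i_{t,K}(s,a),\qquad
\zeta_t=\sum_i\|q^i_{t,K}-\bar q^i_{t,K}\| .
\]

\begin{lemma}\label{lem:outer}
On every trajectory,
\[
z_{t+1}\le\gamma z_t+\zeta_t,\qquad
D_{t+1}\le\gamma D_t+\Gamma_t+\zeta_t+z_{t+1},\qquad
\nag(\pi_{t,K})\le2B(\Gamma_t+2\gamma D_t).
\]
\end{lemma}

\paragraph{Policy drift.}
Let $b=8\sqrt A/\eta$, and define
\[
g_k=\max_s\sum_i\Phi(\bar q^i_k(s))-b-z_t,\qquad
\xi_k=\sum_i\|q^i_k-\bar q^i_{k+1}\| .
\]
Since $\max_aq_a\le\Phi(q)\le\max_aq_a+b/2$, we have $g_0\le2B$ and
$\Gamma_t\le g_K+b+z_t$. Note that $\xi_k$ compares $q_k$ with the \emph{next}
payoff vector $\bar q_{k+1}$. With this choice the drift has no second-order
remainder.

\begin{lemma}\label{lem:policy}
On every trajectory, $g_{k+1}\le(1-\beta_k)g_k+\beta_k\,\eta B\,\xi_k$.
\end{lemma}

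\paragraph{Drift of the $q$-functions.}
The same choice centers the noise exactly, because the actions at time $k$ are
drawn from $\pi_{k+1}$. Define
\[
\phi_k=\sqrt{\frac1p\Big(\frac{2\beta}\alpha+\frac{28m^2h}{k+h}\Big)},\qquad
\psi_k=8B\sqrt{|\cS|A}\;\phi_k .
\]
These sequences decay slowly. From
$\phi_{k+1}^2\ge(1+\frac1{k+h})^{-1}\phi_k^2$ we get
\begin{equation}\label{eq:slow}
\phi_{k+1}^2\ge\Big(1-\frac1{k+h}\Big)\phi_k^2,\qquad
\psi_{k+1}\ge\Big(1-\frac1{2(k+h)}\Big)\psi_k .
\end{equation}

\begin{lemma}\label{lem:q}
Under the hypotheses of Proposition~\ref{prop:core}, $\E[\xi_k]\le\psi_k/2$ for
$0\le k\le K$ in every episode.
\end{lemma}

\subsection{Discussion}

\textbf{Why the coupling disappears.}
Lemma~\ref{lem:q} uses only that the strategies explore and move slowly. It does
not ask whether they approach an equilibrium. The errors can therefore be bounded
once each, in the order $\xi,\zeta,z,\Gamma,D$. The price is the term
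$\beta/(\alpha p)$ in $\phi_k^2$, which does not vanish as $k$ grows. Under
\eqref{eq:ratio} it is absorbed by the regularization bias that the theorem
already contains.

\medskip\noindent\textbf{Limitations.}
Tuning the algorithm requires a lower bound on exploration, such as
$\underline\mu$ or the pair $(\kappa,d_r)$. We do not claim that the exponent
$8d_r+12$ is optimal.

\section{Conclusion}

With a valid exploration constant, the Nash gap bound of \citet{ok} follows from
one scalar mean-square recursion, one be-the-leader inequality and the
contraction of value iteration. The argument removes $L_\eta$ from the bound and
lowers the sample complexity. It leaves open whether the exponent must grow with
$d_r$ for this algorithm.

\begin{thebibliography}{99}

\bibitem[Bhandari et~al.(2018)]{bhandari}
J.~Bhandari, D.~Russo, and R.~Singal.
A finite time analysis of temporal difference learning with linear function
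approximation. In \emph{COLT}, 2018.

\bibitem[Cai et~al.(2023)]{cai}
Y.~Cai, H.~Luo, C.-Y.~Wei, and W.~Zheng.
Uncoupled and convergent learning in two-player zero-sum Markov games with bandit
feedback. In \emph{NeurIPS}, 2023.

\bibitem[Chen et~al.(2023)]{chen23}
Z.~Chen, K.~Zhang, E.~Mazumdar, A.~Ozdaglar, and A.~Wierman.
A finite-sample analysis of payoff-based independent learning in zero-sum
stochastic games. In \emph{NeurIPS}, 2023. arXiv:2303.03100.

\bibitem[Chen et~al.(2024)]{chen24}
Z.~Chen, K.~Zhang, E.~Mazumdar, A.~Ozdaglar, and A.~Wierman.
Decentralized best-response-based learning in two-player zero-sum stochastic
games: A finite-sample analysis. arXiv:2409.01447, 2024, revised version.

\bibitem[Faizal et~al.(2024)]{faizal}
F.~Z. Faizal, A.~Ozdaglar, and M.~J. Wainwright.
Finite-sample guarantees for best-response learning dynamics in zero-sum matrix
games. arXiv:2407.20128, 2024.

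\bibitem[Harris(1998)]{harris}
C.~Harris. On the rate of convergence of continuous-time fictitious play.
\emph{Games and Economic Behavior}, 22(2):238--259, 1998.

\bibitem[Kalai and Vempala(2005)]{kalai}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Ouhamma and Kamgarpour(2023)]{ok}
R.~Ouhamma and M.~Kamgarpour.
Learning in zero-sum Markov games: Relaxing strong reachability and mixing time
assumptions. arXiv:2312.08008, 2023. Proceedings version: \emph{AAAI}, 2026,
doi:10.1609/aaai.v40i20.38767.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Qu and Wierman(2020)]{qu}
G.~Qu and A.~Wierman.
Finite-time analysis of asynchronous stochastic approximation and $Q$-learning.
In \emph{COLT}, 2020.

\bibitem[Sayin et~al.(2021)]{sayin}
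M.~O. Sayin, K.~Zhang, D.~S. Leslie, T.~Ba\c{s}ar, and A.~Ozdaglar.
Decentralized $Q$-learning in zero-sum Markov games. In \emph{NeurIPS}, 2021.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley. Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.

\bibitem[Srikant and Ying(2019)]{srikant}
R.~Srikant and L.~Ying.
Finite-time error bounds for linear stochastic approximation and TD learning.
In \emph{COLT}, 2019.

\bibitem[Zhang(2026)]{zhang}
Y.~Zhang.
Fast last-iterate convergence in zero-sum Markov games with bandit feedback.
arXiv:2610.05968, 2026.

\end{thebibliography}

\appendix

\section{Supporting lemmas}\label{app:support}

\subsection{Tsallis entropy}

\begin{proof}[Proof of Lemma~\ref{lem:tsallis}]
The square root has infinite slope at zero, so $w=\ts(q)$ has positive entries.
The first-order condition then says that
\begin{equation}\label{eq:foc}
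\eta q_a+2/\sqrt{w_a}\quad\text{does not depend on }a .
\end{equation}
Lipschitzness follows by the usual strong convexity argument. For $w'=\ts(q')$,
\eqref{eq:foc} gives
\[
\eta\langle w-w',q-q'\rangle
=\sum_a\frac{2(w_a-w'_a)^2}{\sqrt{w_aw'_a}\,(\sqrt{w_a}+\sqrt{w'_a})}
\ge\sum_a\frac{(w_a-w'_a)^2}{\sqrt{w_aw'_a}}\ge\|w-w'\|_1^2 ,
\]
where the last step uses Cauchy--Schwarz and $\sum_a\sqrt{w_aw'_a}\le1$. The left
side is at most $\eta\|w-w'\|_1\|q-q'\|$, which proves the first claim.

The updates of $q$ and $v$ are convex combinations and $1+\gamma B=B$, so their
entries stay in $[-B,B]$. If $\|q\|\le B$, compare an action $a$ in
\eqref{eq:foc} with an action of weight at least $1/A$. This gives
$1/\sqrt{w_a}\le\sqrt A+\eta B\le2/\sqrt{\ell_\eta}$. Every $\pi^i_{t,k}(s)$ is a
convex combination of such vectors $w$, the uniform vector being $\ts(0)$.
\end{proof}

\subsection{Markov chain tools}

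\begin{proof}[Proof of Lemma~\ref{lem:visit}]
The strategy update gives $\pi^i_{k+j}\ge(1-\beta_k)^m\pi^i_k$ entrywise for
$1\le j\le m$. Given $\cF_k$, the probability of a specified sequence of $m$
joint actions and successor states is a product of $2m$ action probabilities and
$m$ transition probabilities. It is therefore at least $(1-\beta_k)^{2m^2}$ times
the probability of the same sequence under the stationary strategy $\pi_k$.
Summing over the sequences that end in $s$, and then drawing one more action, we
obtain
\[
\bP(s_{k+m}=s,\ a^i_{k+m}=a\mid\cF_k)
\ge(1-\beta_k)^{2m^2}\,P^m_{\pi_k}(s_k,s)\,\frac{\ell_\eta}4 .
\]
For $m=\tau_K$, \eqref{eq:constants} gives
$P^m_{\pi_k}(s_k,s)\ge\underline\mu-\beta_K\ge\underline\mu/2$. The right side is
thus at least $(1-\beta_k)^{2m^2}p\ge p-2m^2\beta_k$.
\end{proof}

\section{Sample complexity analysis}\label{app:analysis}

\subsection{Outer loop}

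\begin{proof}[Proof of Lemma~\ref{lem:outer}]
The number $v^i_{t+1}(s)$ is within $\|q^i_K-\bar q^i_K\|$ of
$\langle\pi^i_K(s),X^i(s)\pi^{-i}_K(s)\rangle$. Summing over $i$ and using
\eqref{eq:cancel} gives the first inequality.

Let $u^i(s)=\max_a\bar q^i_K(s,a)$. By \eqref{eq:bellman},
$u^{-i}(s)\ge\val(X^{-i}(s))\ge-v^i_*(s)-\gamma D_t$. Since
$u^1+u^2\le\Gamma_t$, we have entrywise
\begin{equation}\label{eq:u}
u^i\le v^i_*+\gamma D_t+\Gamma_t .
\end{equation}
As $v^i_{t+1}\le u^i+\zeta_t$, both differences $v^i_{t+1}-v^i_*$, $i=1,2$, are
at most $\gamma D_t+\Gamma_t+\zeta_t$. Their sum is at least $-z_{t+1}$, so each
is at least $-(\gamma D_t+\Gamma_t+\zeta_t)-z_{t+1}$. This gives the second
inequality.

Finally, let $v^i_{\br}$ be the best-response value against $\pi^{-i}_K$, and let
$M^i=\max_s(v^i_{\br}-v^i_*)(s)$. Then $v^i_{\br}\le v^i_t+D_t+M^i$. By
\eqref{eq:bellman} and \eqref{eq:u},
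\[
v^i_{\br}\le u^i+\gamma(D_t+M^i)\le v^i_*+\Gamma_t+2\gamma D_t+\gamma M^i .
\]
Hence $M^i\le B(\Gamma_t+2\gamma D_t)$. The third inequality follows from
$\nag(\pi_{t,K})\le M^1+M^2$.
\end{proof}

\subsection{Inner loop}

\subsubsection{The strategy update}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
Fix a state and omit it from the notation. Let $x^i=\ts(q^i_k)$ and
$y^i=\ts(\bar q^i_{k+1})$. Since
$\bar q^i_{k+1}=(1-\beta_k)\bar q^i_k+\beta_kX^ix^{-i}$,
\begin{align*}
\Phi(\bar q^i_{k+1})
&=(1-\beta_k)\big(\langle y^i,\bar q^i_k\rangle+\cH(y^i)/\eta\big)
 +\beta_k\big(\langle y^i,X^ix^{-i}\rangle+\cH(y^i)/\eta\big)\\
&\le(1-\beta_k)\Phi(\bar q^i_k)
 +\beta_k\big(\langle x^i,X^ix^{-i}\rangle+B\|y^i-x^i\|_1+b/2\big).
\end{align*}
By \eqref{eq:cancel} and Lemma~\ref{lem:tsallis}, the last bracket summed over
$i$ is at most $z_t+\eta B\xi_k+b$. Sum over $i$, take the maximum over states,
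and subtract $b+z_t$.
\end{proof}

\subsubsection{The \texorpdfstring{$q$}{q}-function update}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
The hypotheses give $h>\alpha\ge p\alpha\ge\beta\ge1$. Fix $i,s,a$. Let $I_k$ be
the indicator of $\{s_k=s,\ a^i_k=a\}$, and let
\[
e_k=\frac{q^i_k(s,a)-\bar q^i_{k+1}(s,a)}{2B}\in[-1,1].
\]
This variable is $\cF_k$-measurable. It suffices to prove
$\E[e_k^2]\le\phi_k^2$. Indeed, bounding the maximum norm by the Euclidean norm
then gives $\E\|q^i_k-\bar q^i_{k+1}\|\le2B\sqrt{|\cS|A}\,\phi_k=\psi_k/4$.

We use induction on $k$. For $k\le2m$ we have $(k+h)/h\le2m+1$, so $\phi_k\ge1$
and the claim holds. Now suppose that it holds at some $k$ with $2m\le k<K$. For
every $j<K$,
\[
e_{j+1}-e_j=\alpha_jI_j\,\frac{Y^i_j-q^i_j(s,a)}{2B}
-\frac{\bar q^i_{j+2}(s,a)-\bar q^i_{j+1}(s,a)}{2B}.
\]
The two terms are bounded in absolute value by $\alpha_j$ and $\beta_j$, so
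$|e_{j+1}-e_j|\le2\alpha_j$. Given $\cF_j$ and $a^i_j$, the opponent's action has
law $\pi^{-i}_{j+1}(s_j)$. Thus $Y^i_j$ has conditional mean
$\bar q^i_{j+1}(s_j,a^i_j)$, and the first term has conditional mean
$-\alpha_jI_je_j$. Expanding the square,
\begin{equation}\label{eq:square}
\E[e_{k+1}^2]\le\E[e_k^2]-2\alpha_k\E[I_ke_k^2]+2\beta_k+4\alpha_k^2 .
\end{equation}
To replace $I_k$ by $p$, we go back $m$ steps. Since $k\ge2m$, we have
$\beta_{k-m}\le\alpha_{k-m}\le2\alpha_k$, and so
$|e_k^2-e_{k-m}^2|\le2|e_k-e_{k-m}|\le8m\alpha_k$. Conditioning on $\cF_{k-m}$
and using \eqref{eq:visit},
\[
\E[(p-I_k)e_k^2]\le\E[(p-I_k)e_{k-m}^2]+8m\alpha_k
\le2m^2\beta_{k-m}+8m\alpha_k\le12m^2\alpha_k .
\]
Insert this in \eqref{eq:square}. As $2p\alpha_k\le1$ and
$2\beta_k+28m^2\alpha_k^2\le p\alpha_k\phi_k^2$, we get
\[
\E[e_{k+1}^2]\le(1-2p\alpha_k)\E[e_k^2]+2\beta_k+28m^2\alpha_k^2
\le(1-p\alpha_k)\phi_k^2\le\phi_{k+1}^2 .
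\]
The last step uses $p\alpha\ge1$ and \eqref{eq:slow}.
\end{proof}

\subsection{Combining the drift inequalities}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We have $\zeta_t\le\xi_K+4B\beta_K$ and
$\beta_K\le\beta/\alpha\le\min\{1,\phi_K^2\}\le\phi_K$. Lemma~\ref{lem:q} thus
gives $\E[\zeta_t]\le\psi_K$. Since $z_0=0$, Lemma~\ref{lem:outer} gives
$\E[z_t]\le B\psi_K$ for all $t$.

Next, $\E[g_k]\le\eta B\psi_k$ in every episode. This holds at $k=0$ because
$g_0\le2B$ and $\psi_0\ge8$. If it holds at $k$, then Lemmas~\ref{lem:policy}
and~\ref{lem:q}, the condition $\beta\ge1$ and \eqref{eq:slow} give
$\E[g_{k+1}]\le\eta B(1-\beta_k/2)\psi_k\le\eta B\psi_{k+1}$.

It follows that $\E[\Gamma_t]\le b+2\eta B\psi_K$. Hence both $\E[\Gamma_t]$ and
$\E[\Gamma_t+\zeta_t+z_{t+1}]$ are at most $W=b+4\eta B\psi_K$. As $D_0\le B$,
Lemma~\ref{lem:outer} gives $\E[D_T]\le B(\gamma^T+W)$. Using
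$1+2\gamma B\le2B$, it then gives
\[
\E[\nag(\pi_{T,K})]\le4B^2(\gamma^T+W).
\]
Finally, $\sqrt{2\beta/(\alpha p)}\le1/(\sqrt{|\cS|}\,\eta^2B^2)$ and
$32\sqrt{28}<170$, so
\[
W=\frac{8\sqrt A}\eta+32\,\eta B^2\sqrt{|\cS|A}\,\phi_K
\le\frac{40\sqrt A}\eta+170\,\eta B^2m\sqrt{\frac{|\cS|Ah}{pK}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta<1$, the last term of either bound exceeds $2B$, and there is nothing to
prove. Let $\eta\ge1$, $p=c_\eta/8$ and $m=\tau_K$. Since
$\ell_\eta^3\le\ell_\eta\le4/(\eta B)^2$, condition~\eqref{eq:ratio} implies
$\beta/\alpha\le p/(2|\cS|\eta^4B^4)$. In particular
$\beta_K\le\beta/\alpha\le p\le\underline\mu/2$, so Lemma~\ref{lem:visit} and
Proposition~\ref{prop:core} apply. The inequalities
\[
\eta B^2\sqrt{|\cS|/p}\le\alpha/\beta,\qquad
\sqrt h\le h/\sqrt\alpha=\sqrt\alpha/\alpha_0
\]
turn the bound of Proposition~\ref{prop:core} into \eqref{eq:sharp}. Each term of
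\eqref{eq:sharp} is at most the corresponding term of \eqref{eq:printed}, because
$\gamma\le(1+\gamma)/2$, $\alpha_{k_0}\le\alpha_0$ and
$\eta,T,L_\eta,\tau_K\ge1$.
\end{proof}

\section{Proof of corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
By Lemma~\ref{lem:tsallis}, $\pi^i_k\ge(\ell_\eta/4)\pi^i_r$ entrywise. Compare
paths as in the proof of Lemma~\ref{lem:visit}, with $\pi_r$ in place of $\pi_k$.
This proves \eqref{eq:visit} with $m=d_r$ and the stated $p$, so
Proposition~\ref{prop:core} applies. We have $1/p=\cO(\eta^{4d_r+2})$ and
$h=\cO(\eta^4/p)$. The middle term of the bound is therefore
$\cO(\eta^{4d_r+5}/\sqrt K)=\cO(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rational}]
We use the reduction of \citet{sayin}, as do \citet{ok}. Absorb the opponent into
the environment, and add a fictitious player who has one action and runs
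Algorithm~\ref{alg} on the negated rewards. The new game satisfies
Assumption~\ref{as} with the same $d_r$ and $\kappa$, and its Nash gap is the
norm to be bounded. Its rewards are random. However, our proof uses a realized
reward only through its range $[-1,1]$ and its conditional mean, and it uses $A$
only as an upper bound on the numbers of actions. So
Corollary~\ref{cor:sample} applies.
\end{proof}

\section{Limitations of the printed constant: a counterexample}\label{app:example}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $c_1,c_2,c_3$ be given. Take $\gamma=1/2$ and $A=2$, and fix $\eta\ge1$ so
large that the last term of \eqref{eq:printed} is at most $1/4$. Put
$\ell=\ell_\eta/4$. All limits below are taken as the even integer $n$ tends to
infinity, with $\eta$ fixed.

\medskip\noindent\emph{The game.}
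The states are $0,\dots,n$, and play starts at $0$. Player~1 can \emph{advance}
from $s$ to $\min\{s+1,n\}$, or \emph{reset} to $0$. She receives $1$ for
advancing at $n$, and $0$ otherwise. Player~2 has two actions with no effect.

Let $\pi_r$ advance with probability $\theta=1-1/n$ everywhere. After $n$ or more
steps from any state, the law of the state is exactly
\[
\mu_{\pi_r}(s)=\theta^s/n\quad(s<n),\qquad\mu_{\pi_r}(n)=\theta^n .
\]
Thus Assumption~\ref{as} holds with $d_r=n$, $\mu_{r,\min}\ge1/(en)$ and
$\rho_r\le2^{-1/n}$, and so $L_\eta=e^{\cO(n)}$. The uniform strategy gives state
$n$ stationary mass $2^{-n}$, which already contradicts \citet[Lemma~2]{ok}.

\medskip\noindent\emph{The right side of \eqref{eq:printed}.}
Take $\beta=3$, and choose $\alpha$ to give equality in \eqref{eq:ratio} with
$c_\eta=\mu_{r,\min}\ell_\eta^3$. Then $\alpha=\cO(n^2)$. Let $T=n/2$,
$h=2^{n^2}$ and $K=h^4$. Every strategy in $\Pi_\ell$ resets with probability at
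least $\ell$ from every state. The worst mixing times over $\Pi_\ell$, or over
its subset $\Pi_{\ell_\eta}$, therefore satisfy $\tau_k=\cO(\log(k+h))$. Hence
$k_0,\tau_K=\cO(n^2)$. For large $n$ we have $\alpha<h$, $K\ge k_0$, and
$\sum_{j=k-\tau_k}^{k-1}\alpha_j\le2\alpha\tau_k/(k+h)\le1/4$ for all
$k\ge\tau_k$. The first term of \eqref{eq:printed} is $\cO(n^2(3/4)^{n/2})$, and
the second is $e^{\cO(n)}h/\sqrt K=e^{\cO(n)}2^{-n^2}$. So the right side is at
most $1/4+o(1)$.

\medskip\noindent\emph{The left side of \eqref{eq:printed}.}
Suppose that $v^1_t$ vanishes on the states $s\le n-t$, as it does for $t=0$.
Then all $q^1_{t,k}$, and hence $v^1_{t+1}$, vanish on the states $s<n-t$. By
induction, player~1 plays uniformly at every state $s<n/2$ throughout episodes
$0,\dots,T$.

Being at state $n/2$ at a given time requires $n/2$ consecutive advances from
$0$, so it has probability at most $2^{-n/2}$. Being at state $n$ requires a
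visit to $n/2$ some $j$ steps earlier, followed by $j$ advances. By
Lemma~\ref{lem:tsallis}, at any given time this has probability at most
$2^{-n/2}\sum_{j\ge0}(1-\ell)^j=2^{-n/2}/\ell$. A visit at step $k$ changes
$q^1(n)$ by at most $2B\alpha_k$, and $\sum_{k<K}\alpha_k=\cO(n^4)$. Therefore
\[
\E\Big[\max_{k\le K}\|q^1_{T,k}(n)\|\Big]=\cO(n^42^{-n/2})\longrightarrow0 .
\]
The vector $\pi^1_{T,K}(n)$ is a convex combination of the vectors
$\ts(q^1_{T,k}(n))$, and $\ts(0)$ is uniform. Let $x$ be its probability of
advancing. Lemma~\ref{lem:tsallis} gives $\E[x]\to1/2$. From state $n$, always
advancing earns $2$, whereas $\pi_{T,K}$ earns at most $x+\gamma B=x+1$. Thus
$\E[\nag(\pi_{T,K})]\ge1/2-o(1)$, which contradicts \eqref{eq:printed} for
large $n$.
\end{proof}

\end{document}
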